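\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\risk}{\mathscr{R}}
\newcommand{\erisk}{\widehat{\mathscr{R}}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\uL}{\underline{\Lambda}}
\newcommand{\uD}{\underline{D}}
\newcommand{\ua}{\underline{a}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Optimal exponents in generalization bounds\\ for parameterized ordinary differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
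Continuous-depth networks predict by running an ordinary differential equation (ODE) with learned coefficients. We study ODEs driven by a time-dependent linear combination of Lipschitz vector fields. For this class, Marion (2023) bounded the generalization gap by a quantity of order $e^{2\lambda}n^{-1/4}$, where $\lambda$ bounds the Lipschitz constant of the dynamics. We show that the worst-case metric entropy of the class is of order $\eps^{-2/5}$, although that of its parameters is of order $\eps^{-1}$. For a bounded Lipschitz loss, the gap is therefore at most $e^{\lambda/5}n^{-1/2}$, and at most $e^{2\lambda/5}n^{-1}$ at zero training error, up to powers of $\lambda$ and $\log n$. The minimax regression rate is $n^{-5/6}$. Lower bounds show that these exponents are optimal. We also determine the optimal exponents for parameters with no regularity in time. The upper bounds carry over to residual networks of any depth.
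\end{abstract}

\section{Introduction}

Neural ordinary differential equations \citep[neural ODEs,][]{chen} replace the layers of a network by the flow of a differential equation. A basic example is $dH_t=W_t\sigma(H_t)dt$, whose Euler scheme is the residual network
\begin{equation}\label{eq:resnet}
H_{k+1}=H_k+\frac1L W_{k+1}\sigma(H_k),\qquad 0\le k\le L-1 .
\end{equation}
To study such models, \citet{marion} introduced the class of \emph{parameterized ODEs}
\begin{equation}\label{eq:ode}
H_0=x,\qquad dH_t=\sum_{i=1}^m\theta_i(t)f_i(H_t)\,dt,\qquad F_\theta(x)=H_1 .
\end{equation}
The vector fields $f_i$ are fixed and Lipschitz. The learned parameter $\theta$ is a bounded Lipschitz function of time. The main theorem of that paper bounds the generalization gap on $n$ samples by a quantity of order $e^{2\lambda}n^{-1/4}$, where $\lambda$ bounds the Lipschitz constant of the dynamics in $H_t$.

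Bounds of order $n^{-1/2}$ have since been obtained for several related models (Section~\ref{sec:related}). This rate alone says little about how large the class is. In particular, it does not tell how the required sample size grows with $\lambda$, nor how fast one learns when the model fits the data. We answer both questions by estimating the entropy of the maps $F_\theta$ themselves. It is much smaller than the entropy of the parameters, for two reasons. First, the flow is Lipschitz with respect to the \emph{primitive} of $\theta$. Second, the flows of all parameters whose primitives lie within $\eta$ of a given one form a set whose \emph{Gaussian width}, and not only whose diameter, is $O(\eta)$.

\paragraph{Contributions.}
Our results are summarized below. We omit powers of $\lambda$ in the second and third rows, and powers of $\log n$ in the third.
\begin{center}
\renewcommand{\arraystretch}{1.25}
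\begin{tabular}{lcc}
\hline
& Lipschitz $\theta$ & bounded measurable $\theta$\\
\hline
Metric entropy at scale $\eps$ & $\eps^{-2/5}$ & $\eps^{-2/3}$\\
Generalization gap, bounded Lipschitz loss & $e^{\lambda/5}n^{-1/2}$ & $e^{\lambda/3}n^{-1/2}$\\
The same, when the training error is of the order of the gap & $e^{2\lambda/5}n^{-1}$ & $e^{2\lambda/3}n^{-1}$\\
Minimax squared error in regression & $n^{-5/6}$ & $n^{-3/4}$\\
\hline
\end{tabular}
\end{center}
Each entry is an upper bound for all Lipschitz vector fields in all dimensions. Each is attained by one system in dimension $m+2$, which does not depend on $n$. To our knowledge, none of these exponents of $\eps$ or $e^\lambda$, and neither regression rate, was known for \eqref{eq:ode}.

\paragraph{Organization of the paper.}
After a review of earlier work in Section~\ref{sec:related}, Section~\ref{sec:main} gives the upper and lower bounds for \eqref{eq:ode}. Section~\ref{sec:resnet} treats residual networks and compares our bounds with existing ones. Section~\ref{sec:conclusion} lists what remains open. All proofs are in the Appendix.

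\section{Related work}\label{sec:related}

\paragraph{Generalization for continuous-depth networks.}
The closest work is \citet{marion}, from which we take the model and most of the notation. \citet{bleistein} use a similar covering argument for neural controlled differential equations. \citet{hanson} obtain the rate $n^{-1/2}$ for \eqref{eq:ode} with measurable parameters, when the fields are smooth and their Chen--Fliess series converges. \citet{verma} state a bound of order $n^{-1/2}$ for dynamics that are nonlinear in the weights. \citet{huang} prove this rate jointly for residual networks and their deep limit; an earlier depth-free bound for ReLU residual networks is due to \citet{ema}. In another direction, \citet{alvarez} construct neural ODEs of growing width that reproduce classical nonparametric estimators.

\paragraph{Flows and primitives of controls.}
It is classical in control theory that trajectories depend continuously on the primitive of the control, that is, on the control in the \emph{relaxation metric} \citep{gamkrelidze,guerra}. \citet{shirikyan} bounds the entropy of an attainable set by viewing it as a Lipschitz image. For \eqref{eq:ode}, these two ideas give the entropy exponents $1/2$ and $1$. Our width estimate lowers them to $2/5$ and $2/3$.

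\paragraph{Tools from empirical processes.}
Splitting a set into small cells and using a dimension-free estimate in each cell is a known way to gain half an order for convex hulls \citep{makovoz,carl}. We apply this idea to flows. The use of Gaussian widths to handle compositions follows the chain rule of \citet{maurer}. For fast rates, we use sup-norm covers as in \citet{srebro} and the offset symmetrization of \citet{liang}.

\section{Generalization bounds for parameterized ODEs}\label{sec:main}

Section~\ref{sec:setting} fixes the setting. The main bound is in Section~\ref{sec:upper}, its optimality in Section~\ref{sec:lower}, and the regression rates in Section~\ref{sec:regression}. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

\subsection{Learning procedure}\label{sec:setting}

We observe $n$ independent copies $(x_j,y_j)$ of a pair $(x,y)\in\cX\times\cY$, where $\cX$ and $\cY$ are the closed centered balls of $\R^d$ of radii $R_\cX$ and $R_\cY$ for the Euclidean norm $\|\cdot\|$. The loss $\ell:\R^d\times\R^d\to\R_+$ is $K_\ell$-Lipschitz in its first argument. We write
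\[
\risk(\theta)=\E\,\ell(F_\theta(x),y),\qquad \erisk(\theta)=\frac1n\sum_{j=1}^n\ell(F_\theta(x_j),y_j),
\]
and $\widehat\theta_n$ is a measurable minimizer of $\erisk$.

For points $x_1,\dots,x_n\in\cX$, we identify a map $F:\cX\to\R^d$ with the vector $n^{-1/2}(F(x_1),\dots,F(x_n))$ of $\R^{nd}$, whose norm we denote by $\|F\|_n$. The Gaussian width of a subset $S$ of a Euclidean space is $w(S)=\E\sup_{s\in S}\langle g,s\rangle$, with $g$ a standard Gaussian vector.

\subsection{Generalization bound}\label{sec:upper}

\paragraph{Model.}
The fields $f_1,\dots,f_m:\R^d\to\R^d$ are $K_f$-Lipschitz and bounded in norm by $M$ on $\cX$. For $R_\Theta>0$ and $K_\Theta\in[0,\infty]$, let
\[
\Theta=\Big\{\theta:[0,1]\to\R^m\text{ measurable}:\ \sup_t\|\theta(t)\|_1\le R_\Theta,\ \text{each $\theta_i$ is $K_\Theta$-Lipschitz}\Big\}.
\]
For finite $K_\Theta$ this is the class of \citet{marion}. For $K_\Theta=\infty$ the last condition is void. By Carath\'eodory's theorem, \eqref{eq:ode} has a unique absolutely continuous solution. We write $\cF_T=\{F_\theta:\theta\in T\}$ for $T\subset\Theta$, and set
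\[
\lambda=K_fR_\Theta,\qquad \kappa=\frac{K_\Theta}{R_\Theta},\qquad \Lambda=MR_\Theta(1+\lambda)^2e^{\lambda}\sqrt{\log(2m)} .
\]

\paragraph{Statistical analysis.}
We compare parameters in the relaxation norm
\[
\|\theta\|_*=\sup_{0\le t\le1}\Big\|\int_0^t\theta(s)\,ds\Big\|_1 .
\]
The last inequality of the next proposition is the key estimate of the paper.

\begin{proposition}[Local Gaussian width of the flows]\label{prop:width}
Let $T\subset\Theta$ and $\bar\theta\in T$ satisfy $\|\theta-\bar\theta\|_*\le\eta R_\Theta$ for all $\theta\in T$. Then, for $\theta\in T$ and $x\in\cX$,
\[
\|F_\theta(x)-x\|\le \frac{M(e^\lambda-1)}{K_f},\qquad \|F_\theta(x)-F_{\bar\theta}(x)\|\le2\eta MR_\Theta(1+\lambda)e^\lambda .
\]
Moreover, for any $n$ and any $x_1,\dots,x_n\in\cX$, we have $w(\cF_T)\le3\eta\Lambda$.
\end{proposition}

The set $\Theta$ is compact for $\|\cdot\|_*$ by the Arzel\`a--Ascoli theorem. Hence empirical minimizers exist, and suprema over $\Theta$ can be restricted to a countable subset. We next quantify this compactness.

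\begin{proposition}[Partition of the parameter class]\label{prop:partition}
For $0<\eta\le1$, the set $\Theta$ can be partitioned into $N$ cells of $\|\cdot\|_*$-diameter at most $\eta R_\Theta$, with
\[
\log N\le Cm\min\Big\{\frac1\eta,\ \log\frac e\eta+\sqrt{\frac{m\kappa}{\eta}}\Big\}.
\]
\end{proposition}

A Lipschitz argument would need $\eta$ of order $\eps$ to produce an $\eps$-cover. With Proposition~\ref{prop:width}, we can use much larger cells and cover each of them by Sudakov's inequality. The outcome is expressed with the functions
\begin{equation}\label{eq:D}
\Psi(a)=\min\big\{(ma)^{2/3},\ m\log(e+a)+(m^3\kappa a)^{2/5}\big\},\qquad D(a)=\min\{a^2,\Psi(a)\},
\end{equation}
defined for $a>0$. Note that $D(a)=\Psi(a)$ as soon as $a^2\ge m$.

\begin{proposition}[Covering number of the model class]\label{prop:entropy}
For any $x_1,\dots,x_n\in\cX$ and $\eps>0$, let $\cN(\eps)$ be the least number of $\|\cdot\|_n$-balls of radius $\eps$, centered in $\cF_\Theta$, that cover $\cF_\Theta$. Then
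\[
\log\cN(\eps)\le C\,D(\Lambda/\eps).
\]
\end{proposition}

We can now state the main result.

\begin{theorem}[Generalization bound for parameterized ODEs]\label{thm:main}
Let $b>0$ be an upper bound of $\ell(F_\theta(x),y)$ on $\Theta\times\cX\times\cY$, and let $a=K_\ell\Lambda/b$. Let $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\theta\in\Theta$,
\begin{equation}\label{eq:slow}
\risk(\theta)\le\erisk(\theta)+Cb\sqrt{\frac{D(a)}n}+b\sqrt{\frac{\log(1/\delta)}{2n}} .
\end{equation}
Also, with probability at least $1-\delta$, for all $\theta\in\Theta$,
\begin{equation}\label{eq:fast}
\risk(\theta)\le\erisk(\theta)+C\sqrt{b\,\erisk(\theta)\,\Delta}+Cb\Delta,\qquad
\Delta=\frac{(1+\Psi(a))\log^2(en)+\log(1/\delta)}{n}.
\end{equation}
\end{theorem}

The theorem needs no assumption beyond those of \citet{marion}. That paper assumes $\ell(y,y)=0$, and Proposition~\ref{prop:width} then shows that one can take $b=K_\ell\bar R$, where
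\[
\bar R=R_\cX+R_\cY+M(e^\lambda-1)/K_f .
\]
Whatever the value of $b$, the inequality $D(a)\le a^2$ bounds the complexity term of \eqref{eq:slow} by $CK_\ell\Lambda/\sqrt n$.

The gain is larger when $b$ does not grow exponentially with $\lambda$. This is the case for ramp losses and truncated losses, and when the fields are bounded on $\R^d$. Let $R_\Theta$ grow, the other constants being fixed. Up to powers of $\lambda$, we have $a\approx e^\lambda$, so $D(a)=\Psi(a)\approx e^{2\lambda/5}$ if $0<K_\Theta<\infty$, and $D(a)=\Psi(a)\approx e^{2\lambda/3}$ if $K_\Theta=\infty$. Finally, \eqref{eq:fast} shows that a model with zero training error has risk $O(\log^2(n)/n)$, although $\Theta$ is infinite-dimensional.

\subsection{Optimality of the bound}\label{sec:lower}

All our lower bounds come from one system. Let $\uL=MR_\Theta e^\lambda/\lambda^2$, and define $\uD$ like $D$ in \eqref{eq:D}, with $\log(e+a)$ replaced by $1$. For a power of two $k\in\{1,2,4,\dots\}$, set
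\[
\rho_k=c_0\,\uL\times\begin{cases}k^{-1/2}&\text{if }k<m,\\ \min\{mk^{-3/2},\ \kappa m^3k^{-5/2}\}&\text{if }k\ge m,\end{cases}
\]
where $c_0>0$ is a small enough universal constant. Let $e_d$ be the last vector of the canonical basis.

\begin{proposition}[A system whose flows contain large cubes]\label{prop:cube}
Let $m\ge2$, and let $M,K_f,R_\Theta>0$ satisfy $\lambda\ge1$. Set $d=m+2$ and $R_\cX=M/(2K_f)$. There are $K_f$-Lipschitz fields $f_1,\dots,f_m$, bounded by $M$ on $\cX$, such that the following holds for every $K_\Theta\in[0,\infty]$.

The last coordinate of $F_\theta(0)$ vanishes for all $\theta$. For every power of two $k$, there are distinct nonzero points $x^1,\dots,x^k\in\cX$, vectors $z^1,\dots,z^k\perp e_d$ of norm at most $MR_\Theta$, and an orthogonal $k\times k$ matrix $O$ with entries $\pm k^{-1/2}$, such that for each $v\in[-\rho_k,\rho_k]^k$ some $\theta\in\Theta$ satisfies
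\[
F_\theta(x^l)=z^l+(Ov)_l\,e_d,\qquad 1\le l\le k .
\]
In particular, on the sample $x^1,\dots,x^k$, we have $\log\cN(\rho_k/3)\ge k/8$ whenever $\rho_k>0$.
\end{proposition}

Letting $k\to\infty$ shows that the exponents $2/5$ and $2/3$ in Proposition~\ref{prop:entropy} are optimal. The same system gives a lower bound on the generalization gap of empirical risk minimization, at every level of risk.

\begin{theorem}[Lower bound on the generalization gap]\label{thm:lower}
Consider the system of Proposition~\ref{prop:cube}. Let $K_\ell,b>0$, $R_\cY\ge b/(2K_\ell)$ and $\ua=K_\ell\uL/b$. There is a $K_\ell$-Lipschitz loss, with values in $[0,b]$ and $\ell(y,y)=0$, which has the following property. For every $n\ge1$ and $p\in[1/n,1]$, there is a distribution of $(x,y)$ such that $\risk(\theta)=pb/2$ for all $\theta$, and
\[
\E\big[\risk(\widehat\theta_n)-\erisk(\widehat\theta_n)\big]\ge c\,b\min\Big\{p,\ \sqrt{\frac{p\,\uD(\ua)}{n}}\Big\}.
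\]
\end{theorem}

Since $a/\ua\le4\lambda^4\sqrt{\log(2m)}$, the choice $p=1$ shows that \eqref{eq:slow}, capped at the trivial bound $b$, is sharp jointly in $n$, $m$, $\kappa$, $b$ and $e^\lambda$. The only slack is a polynomial in $\lambda$, $\log(2m)$ and $\log(e+a)$. When $\ua^2\ge m$, the other values of $p$ show that \eqref{eq:fast} is sharp as well, up to further powers of $\log n$. For example, $p=\uD(\ua)/n$ produces a gap of order $b\uD(\ua)/n$. Finally, the choice $b=K_\ell\uL$ shows that the factor $e^\lambda$ cannot be avoided if the size of the loss is unrestricted.

\subsection{Application to regression}\label{sec:regression}

Assume now that $\E[y\mid x]=F_{\theta^\star}(x)$ for some $\theta^\star\in\Theta$. In this subsection, $\widehat\theta_n$ minimizes $\sum_j\|y_j-F_\theta(x_j)\|^2$ over $\Theta$, and $\|\cdot\|_{L^2}$ refers to the law of $x$. Set
\[
r_n(\Lambda,R)=\begin{cases}m\,(\kappa\Lambda)^{1/3}\,(R^2/n)^{5/6}&\text{if }0<K_\Theta<\infty,\\ (m\Lambda)^{1/2}\,(R^2/n)^{3/4}&\text{if }K_\Theta=\infty.\end{cases}
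\]

\begin{theorem}[Minimax regression rates]\label{thm:regression}
For any $n\ge1$, $\eps>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:ls}
\|F_{\widehat\theta_n}-F_{\theta^\star}\|_{L^2}^2\le C\Big(\eps^2+\bar R^2\,\frac{\Psi(\Lambda/\eps)+\log(2/\delta)}{n}\Big).
\end{equation}
Suppose that $K_\Theta>0$ and that $n$ is large enough, depending on $m,M,K_f,R_\Theta,K_\Theta,R_\cX,R_\cY$. Then
\[
\E\|F_{\widehat\theta_n}-F_{\theta^\star}\|_{L^2}^2\le C\,r_n(\Lambda,\bar R).
\]
Conversely, for such $n$, for the system of Proposition~\ref{prop:cube} and for $R_\cY\ge2MR_\Theta$, every estimator $\widehat F$ satisfies
\[
\sup\ \E\|\widehat F-F_{\theta^\star}\|_{L^2}^2\ge c\,r_n(\uL,R_\cY),
\]
where the supremum is over the distributions on $\cX\times\cY$ whose regression function is in $\cF_\Theta$.
\end{theorem}

The two bounds match in $n$ with no logarithmic loss.

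\section{Generalization bounds for deep residual networks}\label{sec:resnet}

The proof of Proposition~\ref{prop:width} also applies to Euler schemes. We thus obtain the same bounds at finite depth, with no discretization term.

\subsection{Model and generalization bound}

\paragraph{Model.}
Let $\sigma:\R\to\R$ be $K_\sigma$-Lipschitz and act coordinatewise. The neural ODE $dH_t=W_t\sigma(H_t)dt$ is the instance of \eqref{eq:ode} with fields $f_{ij}(h)=\sigma(h_j)e_i$, for which
\begin{equation}\label{eq:dictionary}
m=d^2,\qquad K_f=K_\sigma,\qquad M=|\sigma(0)|+K_\sigma R_\cX .
\end{equation}
Theorem~\ref{thm:main} applies to it directly. For the network \eqref{eq:resnet}, with input $H_0=x$ and output $H_L$, let $\cW$ be the set of weights $(W_1,\dots,W_L)$ such that, for all admissible $k$,
\[
\sum_{i,j}|(W_k)_{ij}|\le R_\cW,\qquad \max_{i,j}|(W_{k+1}-W_k)_{ij}|\le \frac{K_\cW}{L}.
\]
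We allow $K_\cW=\infty$.

\begin{theorem}[Generalization bound for deep residual networks]\label{thm:resnet}
For every depth $L\ge1$, Proposition~\ref{prop:entropy}, Theorem~\ref{thm:main} and the upper bounds of Theorem~\ref{thm:regression} hold for the networks \eqref{eq:resnet} with weights in $\cW$. The constants are given by \eqref{eq:dictionary}, $R_\Theta=R_\cW$ and $K_\Theta=K_\cW$.
\end{theorem}

Thus the constraint on successive layers is not needed for depth independence. Its effect on our bound, for a bounded loss, is to lower the factor $e^{\lambda/3}$ to $e^{\lambda/5}$.

\subsection{Comparison with other bounds}

Theorem 1 of \citet{marion} bounds the gap of $\widehat\theta_n$, for $n\ge9\max(m^{-2}R_\Theta^{-2},1)$, by
\[
B\sqrt{\frac{(m+1)\log(R_\Theta mn)}n}+B\frac{m\sqrt{K_\Theta}}{n^{1/4}}+B\sqrt{\frac{\log(1/\delta)}n},
\]
with $B=6K_\ell K_fe^\lambda(R_\cX+MR_\Theta e^\lambda+R_\cY)$. When $K_f\ge1$, which the proof of that theorem uses, we have $K_\ell\bar R\le B$ and $K_\ell\Lambda\le CB\sqrt{\log(2m)}$. So \eqref{eq:slow} implies this bound up to a universal constant, with the middle term removed.

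The rate $n^{-1/2}$ is the easy part of the improvement: it already follows from inserting the covering estimates of \citet{marion} in Dudley's integral. These estimates give an entropy of order $e^{2\lambda}/\eps$. For a bounded loss, they lead to a sufficient sample size of order $e^{2\lambda}$, against $e^{8\lambda}$ for the bound displayed above, and to the regression rate $n^{-2/3}$. Our results show that the correct orders are $e^{2\lambda/5}$ and $n^{-5/6}$.

The bound of \citet{hanson} is $n^{-1/2}$ times a series over all iterated Lie derivatives of the fields. It does not apply to fields that are only Lipschitz. The bounds of \citet{verma} and \citet{huang} are also of order $n^{-1/2}$. Their models have trainable weights inside the activation and are not of the form \eqref{eq:ode}, so they are complementary to ours.

\section{Conclusion}\label{sec:conclusion}

We have determined the worst-case entropy exponent of parameterized ODEs, and with it the exponents of $n$ and $e^\lambda$ in their generalization gap and their minimax regression rate. Two questions remain. Our upper and lower bounds differ by powers of $\lambda$ and by logarithms. Also, the lower bounds concern the worst Lipschitz fields, and smaller exponents may hold for smooth fields or for a given activation such as ReLU.

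\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\paragraph{Organization of the Appendix.}
Section~\ref{apx:tools} states the classical facts we use. Section~\ref{apx:proofs} proves the results in the order in which they appear.

\section{Standard tools}\label{apx:tools}

Facts (F1) and (F2) can be found in \citet[Chapters 7 and 8]{vershynin}. In both, $S$ is a bounded subset of a Euclidean space, with covering numbers $\cN(S,\eps)$ (centers in $S$).

\begin{itemize}
\item[(F1)] \emph{Sudakov--Fernique inequality.} If $\varphi$ is a $K$-Lipschitz map between Euclidean spaces, then $w(\varphi(S))\le Kw(S)$.

\item[(F2)] \emph{Inequalities of Sudakov and Dudley.} We have $\log\cN(S,\eps)\le Cw(S)^2/\eps^2$ and $w(S)\le C\int_0^{\operatorname{diam}S}\sqrt{\log\cN(S,\eps)}\,d\eps$.

\item[(F3)] \emph{Gaussian concentration} \citep[Theorem 5.5 and Section 2.5]{boucheron}. If $Z_1,\dots,Z_N$ are $r$-Lipschitz functions of a standard Gaussian vector, then $\E\max_iZ_i\le\max_i\E Z_i+r\sqrt{2\log N}$.

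\item[(F4)] \emph{Varshamov--Gilbert bound.} The cube $\{\pm1\}^k$ contains at least $e^{k/8}$ points at pairwise Hamming distance at least $k/4$.

\item[(F5)] \emph{Sup-norm covers} (\citealp{alon}; \citealp[Theorem 12.8]{anthony}). A set $V\subset[0,1]^n$ is said to $\gamma$-shatter $I\subset\{1,\dots,n\}$ if there are numbers $(t_j)_{j\in I}$ such that, for each $s\in\{\pm1\}^I$, some $v\in V$ satisfies $s_j(v_j-t_j)\ge\gamma$ for all $j\in I$. Let $\operatorname{fat}_\gamma(V)$ be the largest size of such an $I$. For $0<\eps\le1$, $V$ has an $\eps$-cover in $\ell_\infty$ of log-cardinality at most $C(1+\operatorname{fat}_{\eps/4}(V))\log^2(en/\eps)$.

\item[(F6)] \emph{Assouad's lemma} \citep[Theorem 2.12]{tsybakov}. Consider laws indexed by $\{\pm1\}^k$ such that neighbors are within $1/2$ in total variation. Then every estimator of the index has expected Hamming error at least $k/4$ under one of these laws.
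\end{itemize}

We also need a form of offset symmetrization \citep[cf.][]{liang}, which we prove for completeness. Let $P$ and $P_n$ denote the expectation over $z=(x,y)$ and the average over the sample. Let $\xi_1,\dots,\xi_n$ be independent uniform signs.

\begin{lemma}\label{lem:offset}
Let $(g_\theta,h_\theta)$ be a countable family of uniformly bounded functions on $\cX\times\cY$, and let $A_1,A_2>0$. Suppose that, for all fixed $z_1,\dots,z_n$ and all $u>0$, the variable
\[
Y=\sup_\theta\sum_{j=1}^n\big(\xi_jg_\theta(z_j)-h_\theta(z_j)\big)
\]
exceeds $A_1+A_2u$ with probability at most $e^{-u}$. Then, with probability at least $1-\delta$ over the sample, for all $\theta$,
\[
(P-P_n)g_\theta\le(P+P_n)h_\theta+\frac{2A_1+4A_2\log(2/\delta)}n .
\]
\end{lemma}

\begin{proof}
Let $Z=n\sup_\theta[(P-P_n)g_\theta-(P+P_n)h_\theta]$, let $t=1/(4A_2)$, and let $(z_j')$ be an independent copy of the sample. By Jensen's inequality, and since $z_j$ and $z_j'$ may be exchanged,
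\[
\E e^{tZ}\le\E\exp\Big(t\sup_\theta\sum_j\big[\xi_j(g_\theta(z_j')-g_\theta(z_j))-h_\theta(z_j')-h_\theta(z_j)\big]\Big).
\]
The supremum is at most a sum of two variables, each distributed as $Y$ on a random sample. The Cauchy--Schwarz inequality and the tail assumption give $\E e^{tZ}\le\E e^{2tY}\le2e^{2tA_1}$. Markov's inequality concludes.
\end{proof}

\section{Proofs}\label{apx:proofs}

\subsection{Proof of Proposition \ref{prop:width}}

To cover residual networks at the same time, we consider the equation
\begin{equation}\label{eq:pi}
H_t=x+\int_0^t\sum_{i=1}^m\theta_i(s)f_i(H_{\pi(s)})\,ds,
\end{equation}
where either $\pi(s)=s$ or $\pi(s)=\lfloor Ls\rfloor/L$. We use Gr\"onwall's inequality in the following form. If $u$ and $v$ are continuous, $v$ is nondecreasing, and
\[
u(t)\le A(t)+\lambda\int_0^tu(\pi(s))\,ds,\qquad v(t)=A(t)+\lambda\int_0^tv(s)\,ds,
\]
then $u\le v$. Indeed, $\psi(t)=\sup_{s\le t}(u(s)-v(s))_+$ satisfies $\psi(t)\le\lambda\int_0^t\psi$, so it vanishes.

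It suffices to treat finite sets $T$. Let $h_t^\theta\in\R^{nd}$ be the concatenation of the solutions started at $x_1,\dots,x_n$, divided by $\sqrt n$, and write $\bar h=h^{\bar\theta}$. Then $h^\theta$ solves \eqref{eq:pi} for the fields
\[
\mathbf f_i\big(n^{-1/2}(z_1,\dots,z_n)\big)=n^{-1/2}\big(f_i(z_1),\dots,f_i(z_n)\big).
\]
These fields are $K_f$-Lipschitz, and $\|\mathbf f_i(h_0)\|\le M$. The two pointwise claims will follow from the case $n=1$.

\paragraph{Step 1: growth.}
We have $\|h^\theta_t-h_0\|\le MR_\Theta t+\lambda\int_0^t\|h^\theta_{\pi(s)}-h_0\|ds$. Hence $\|h^\theta_t-h_0\|\le M(e^{\lambda t}-1)/K_f$, which is the first claim. It follows that $\|\mathbf f_i(h_t^\theta)\|\le Me^{\lambda t}$, and therefore
\begin{equation}\label{eq:speed}
\|h^\theta_t-h^\theta_s\|\le M(e^{\lambda t}-e^{\lambda s})/K_f,\qquad s\le t .
\end{equation}

\paragraph{Step 2: the part that is linear in $\theta$.}
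Let $G_i(s)=\mathbf f_i(\bar h_{\pi(s)})$, which does not depend on $\theta$. Then
\begin{equation}\label{eq:split}
h_t^\theta-\bar h_t=\underbrace{\int_0^t\sum_i(\theta_i-\bar\theta_i)(s)\,G_i(s)\,ds}_{V_t^\theta}+\int_0^t\sum_i\theta_i(s)\big(\mathbf f_i(h^\theta_{\pi(s)})-\mathbf f_i(\bar h_{\pi(s)})\big)ds .
\end{equation}
Let $\mu$ be the measure on $[0,1]$ with $\mu([0,t])=Me^{\lambda\pi(t)}$. We have $\|G_i(0)\|\le\mu(\{0\})$ and, by \eqref{eq:speed}, $\|G_i(t)-G_i(s)\|\le\mu((s,t])$. By the Radon--Nikodym theorem, $G_i(t)=\int_{[0,t]}v_i\,d\mu$ for a vector-valued function $v_i$ with $\|v_i\|\le1$. Set $U(t)=\int_0^t(\theta-\bar\theta)$. Fubini's theorem gives
\[
V_t^\theta=\int_{[0,t]}\sum_i\big(U_i(t)-U_i(s)\big)v_i(s)\,\mu(ds),\qquad \|U(t)-U(s)\|_1\le2\eta R_\Theta .
\]
Put $\alpha=2\eta MR_\Theta$ and $\beta=\sqrt{2\log(2m)}$. By (F3), $\E\max_i|\langle g,v_i(s)\rangle|\le\beta$ for every $s$. Thus
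\begin{equation}\label{eq:linear}
\max_{\theta\in T}\|V_t^\theta\|\le\alpha e^{\lambda t},\qquad \E\max_{\theta\in T}\langle g,V_t^\theta\rangle\le\alpha\beta e^{\lambda t}.
\end{equation}

\paragraph{Step 3: the radius.}
Let $r(t)=\max_{\theta\in T}\|h_t^\theta-\bar h_t\|$. By \eqref{eq:split} and \eqref{eq:linear}, $r(t)\le\alpha e^{\lambda t}+\lambda\int_0^tr(\pi(s))ds$. Hence
\begin{equation}\label{eq:radius}
r(t)\le\alpha(1+\lambda t)e^{\lambda t},
\end{equation}
which is the second claim.

\paragraph{Step 4: the width.}
Let $\omega(t)=\E\max_{\theta\in T}\langle g,h_t^\theta-\bar h_t\rangle$ be the width of $\{h_t^\theta:\theta\in T\}$. For $1\le i\le m$, consider
\[
Z_{i,\pm}(t)=\max_{\theta\in T}\ \pm\big\langle g,\mathbf f_i(h_t^\theta)-\mathbf f_i(\bar h_t)\big\rangle .
\]
By (F1), $\E Z_{i,\pm}(t)\le K_f\omega(t)$. As a function of $g$, the variable $Z_{i,\pm}(t)$ is $K_fr(t)$-Lipschitz. So (F3) yields
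\[
\E\max_{i,\pm}Z_{i,\pm}(t)\le K_f\big(\omega(t)+\beta r(t)\big).
\]
For every $\theta\in T$, the inner product of $g$ with the last integrand of \eqref{eq:split} is at most $R_\Theta\max_{i,\pm}Z_{i,\pm}(\pi(s))$. Using \eqref{eq:linear} and then \eqref{eq:radius}, we get
\[
\omega(t)\le\alpha\beta e^{\lambda t}+\lambda\int_0^t(\omega+\beta r)(\pi(s))\,ds\le\alpha\beta(1+\lambda t)e^{\lambda t}+\lambda\int_0^t\omega(\pi(s))\,ds .
\]
Gr\"onwall's inequality gives $\omega(t)\le\alpha\beta(1+2\lambda t+\lambda^2t^2/2)e^{\lambda t}$. In particular,
\[
w(\cF_T)=\omega(1)\le\alpha\beta(1+\lambda)^2e^\lambda=2\sqrt2\,\eta\Lambda .
\]

\subsection{Proof of Proposition \ref{prop:partition}}

We apply the rounding method of \citet{kolmogorov} to primitives. By scaling, assume that $R_\Theta=1$ and $K_\Theta=\kappa$.

\paragraph{First bound.}
The primitive $U$ of $\theta$ is $1$-Lipschitz for $\|\cdot\|_1$, and $U(0)=0$. Let $J=\lceil2/\eta\rceil$. For $0\le j\le J$, round each coordinate of $U(j/J)$ to the nearest multiple of $1/(mJ)$. The error is at most $1/(2J)$ in $\ell_1$. Group together the parameters with the same rounded values. Within a group, two primitives differ by at most $1/J$ on the grid, hence by at most $2/J\le\eta$ everywhere.

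Each increment of the rounded sequence has $\ell_1$-norm at most $2/J$. It is therefore $1/(mJ)$ times an integer vector of $\ell_1$-norm at most $2m$. There are at most $2^m\binom{3m}m\le16^m$ such vectors. So there are at most $16^{mJ}$ groups.

\paragraph{Second bound.}
Assume $\kappa<\infty$ and write $U(t)=t\theta(0)+Z(t)$. Then $Z_i(0)=Z_i'(0)=0$, and $Z_i'$ is $\kappa$-Lipschitz. By a volume argument, the unit ball of $\ell_1^m$ splits into at most $(C/\eta)^m$ pieces of diameter at most $\eta/2$. Record the piece that contains $\theta(0)$.

Let $\tau=\eta/(4m)$ and $J=\max\{1,\lceil\sqrt{\kappa/\tau}\,\rceil\}$. Record also the values $Z_i(j/J)$, rounded to the nearest multiple of $\tau$. We have $|Z_i(1/J)|\le\tau/2$, and the second differences of $Z_i$ on the grid are at most $\kappa/J^2\le\tau$ in absolute value. After rounding, they are at most $3\tau$. This leaves at most $7^J$ rounded sequences for each $i$.

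If $\theta$ and $\tilde\theta$ have the same records, then $|Z_i-\tilde Z_i|\le\tau$ on the grid. The error bound for linear interpolation gives $|Z_i-\tilde Z_i|\le\tau+2\kappa/(8J^2)\le2\tau$ everywhere. Hence $\|\theta-\tilde\theta\|_*\le\eta/2+2m\tau=\eta$. The logarithm of the number of records is at most $m\log(C/\eta)+mJ\log7$, as required.

\subsection{Proof of Proposition \ref{prop:entropy}}

Let $a=\Lambda/\eps$. Proposition~\ref{prop:width} with $T=\Theta$, $\bar\theta=0$ and $\eta=1$ gives $w(\cF_\Theta)\le3\Lambda$. By (F2), $\log\cN(\eps)\le Ca^2$.

It remains to treat the case $\Psi(a)<a^2$. Take the partition of Proposition~\ref{prop:partition} with $\eta=\sqrt{\Psi(a)}/a<1$. By Proposition~\ref{prop:width} and (F2), for each cell $T$, the set $\cF_T$ has an $\eps$-cover of log-cardinality at most $C\eta^2a^2=C\Psi(a)$. Hence $\log\cN(\eps)\le\log N+C\Psi(a)$.

If $\Psi(a)=(ma)^{2/3}$, then $m/\eta=\Psi(a)$. Otherwise $\Psi(a)=m\log(e+a)+(m^3\kappa a)^{2/5}\ge1$, so $1/\eta\le a$ and
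\[
m\log\frac e\eta\le2m\log(e+a)\le2\Psi(a),\qquad m\sqrt{\frac{m\kappa}\eta}=\frac{(m^3\kappa a)^{1/2}}{\Psi(a)^{1/4}}\le\Psi(a).
\]
In both cases, $\log N\le C\Psi(a)$.

\subsection{Proof of Theorem \ref{thm:main}}

Dividing the loss by $b$ leaves $a$ unchanged, so we assume $b=1$. Since $\log(e+ta)\le(1+\log t)\log(e+a)$, we have
\begin{equation}\label{eq:scaling}
\Psi(ta)\le2t^{2/3}\Psi(a),\qquad t\ge1,\ a>0 .
\end{equation}
For a fixed sample, let $V=\{(\ell(F_\theta(x_j),y_j))_{j\le n}:\theta\in\Theta\}\subset[0,1]^n$.

\paragraph{Proof of \eqref{eq:slow}.}
McDiarmid's inequality, symmetrization, and the comparison of Rademacher and Gaussian averages show that, with probability at least $1-\delta$,
\[
\sup_\theta\big(\risk(\theta)-\erisk(\theta)\big)\le\frac C{\sqrt n}\,\E\,w(V/\sqrt n)+\sqrt{\frac{\log(1/\delta)}{2n}} .
\]
The set $V/\sqrt n$ is a $K_\ell$-Lipschitz image of $\cF_\Theta$, and its diameter is at most $1$. By (F1), its width is at most $3K_\ell\Lambda=3a$. By (F2), Proposition~\ref{prop:entropy} and \eqref{eq:scaling}, its width is also at most $C\int_0^1\sqrt{\Psi(a/\eps)}\,d\eps\le C\sqrt{\Psi(a)}$. This proves \eqref{eq:slow}.

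\paragraph{Proof of \eqref{eq:fast}.}
We first build sup-norm covers. Suppose that $V$ $\gamma$-shatters a set $I$, with $\gamma\le1$. By (F4), there are at least $e^{|I|/8}$ elements of $V$, any two of which differ by at least $2\gamma$ on a quarter of $I$. The corresponding models are $\gamma/K_\ell$-separated in the empirical norm of the subsample $(x_j)_{j\in I}$. Proposition~\ref{prop:entropy}, applied to this subsample, gives
\[
\operatorname{fat}_\gamma(V)\le C\Psi(3a/\gamma)\le C\gamma^{-2/3}\Psi(a).
\]
Let $J=\lceil\log_2n\rceil$ and $E=(1+\Psi(a))\log^2(en)$. By (F5), for $1\le k\le J$, the set $V$ has a $2^{-k-1}$-cover in $\ell_\infty$ of log-cardinality at most $C4^{k/3}E$.

Next, we chain from below. Given $v\in V$, take a nearest element of the $k$-th cover, subtract $2^{-k-1}$ from each coordinate, and take positive parts. Call the result $v^k$, and set $v^0=0$. Coordinatewise, $0\le v^k\le v\le v^k+2^{-k}$. Hence $|v^k_j-v_j^{k-1}|\le\min\{v_j,2^{1-k}\}$, and
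\[
\|v^k-v^{k-1}\|^2\le2^{1-k}\|v\|_1,\qquad \|v-v^J\|_1\le1 .
\]
Apply Hoeffding's inequality to every possible difference $v^k-v^{k-1}$, allowing a total failure probability $2^{-k}e^{-u}$ at level $k$. With probability at least $1-e^{-u}$, for all $v\in V$,
\[
\langle\xi,v\rangle\le1+C\sum_{k=1}^J\sqrt{2^{-k}\|v\|_1\,(4^{k/3}E+u)}\le1+C\sqrt{\|v\|_1(E+u)} .
\]
The series converges because $4^{1/3}<2$. For $\beta\in(0,1/2]$, the right-hand side is at most $\beta\|v\|_1+C(E+u)/\beta$.

Finally, apply Lemma~\ref{lem:offset} with $g_\theta=\ell(F_\theta(x),y)$ and $h_\theta=\beta g_\theta$, for each $\beta\in\{2^{-1},\dots,2^{-J-1}\}$, at confidence level $\delta/(J+1)$. With probability at least $1-\delta$, for all $\theta$ and all these $\beta$,
\[
\risk(\theta)-\erisk(\theta)\le\beta\big(\risk(\theta)+\erisk(\theta)\big)+C\Delta/\beta .
\]
Since $\beta\le1/2$, this implies $\risk(\theta)-\erisk(\theta)\le4\beta\erisk(\theta)+C\Delta/\beta$. As $\Delta\ge1/n$ and $\erisk(\theta)\le1$, one of these $\beta$ is within a factor $2$ of $\min\{1/2,(\Delta/\erisk(\theta))^{1/2}\}$. This choice gives \eqref{eq:fast}.

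\subsection{Proof of Proposition \ref{prop:cube}}

Replacing $f_i$ by $Mf_i(K_f\,\cdot/M)$ and $\theta$ by $\theta/K_f$ multiplies trajectories by $M/K_f$. So we may assume $M=K_f=1$. Then $R_\Theta=\lambda$, $K_\Theta=\kappa\lambda$, $R_\cX=1/2$ and $\uL=e^\lambda/\lambda$.

We write the state as $(\tau,u,q)\in\R\times\R^m\times\R$. The coordinate $\tau$ is a clock, $u$ is an address that never moves, and $q$ is the output. One field advances the clock and amplifies the output. The others write on the output.

\paragraph{The fields.}
Let $m'$ be the largest power of two with $m'\le m-1$, so that $m'\ge m/2$. Let $\nu=\lambda-1/2\ge\lambda/2$. For a power of two $k$, let $A^{(k)}$ be Sylvester's Hadamard matrix of order $k$. Its entries are $\pm1$, the matrix $O=A^{(k)}/\sqrt k$ is orthogonal, and $A^{(k)}$ is the top-left block of $A^{(2k)}$. For $N\in\{1,2,4,\dots\}$ and $1\le j\le N$, define the tent functions
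\[
\chi_{N,j}(t)=\chi(\lambda Nt-j+1),\qquad \chi(s)=(1-|2s-1|)_+ .
\]
For fixed $N$, their supports are consecutive subintervals of $[0,1/\lambda]$. They are $2\lambda N$-Lipschitz, and $\int\chi_{N,j}^2=1/(3\lambda N)$.

We use the following addresses in $\R\times\R^{m-1}$: the origin, the points $u^0_l=\frac14(-1,e_l)$ for $1\le l\le m'$, and, for each $N$, the points
\[
u^N_l=\frac1{4N}(1,\,l_2\,e_{l_1}),\qquad l=(l_1,l_2)\in\{1,\dots,m'\}\times\{1,\dots,N\}.
\]
All have norm less than $1/2$. Assign the scale $s(u)=0$, $1$ and $1/N$ to these three kinds of addresses, respectively. Two distinct addresses satisfy
\begin{equation}\label{eq:separation}
\|u-u'\|\ge\tfrac18\max\{s(u),s(u')\}.
\end{equation}
Indeed, two addresses with the same superscript are at distance at least $s(u)/4$. In all other cases, the first coordinates already differ by the required amount.

For $1\le i\le m'$ and $\tau\in\R$, set
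\[
\phi_i(\tau,0)=0,\qquad\phi_i(\tau,u_l^0)=\frac{A^{(m')}_{l,i}}{16},\qquad\phi_i(\tau,u^N_l)=\frac1{16N}\sum_{j=1}^NA^{(m'N)}_{l,(i,j)}\,\chi_{N,j}\Big(\frac{2\tau}\nu\Big).
\]
At a fixed address, $\phi_i$ is Lipschitz in $\tau$ with constant at most $\lambda/(4\nu)\le1/2$. Also, $|\phi_i(\tau,u)|\le s(u)/16$. With \eqref{eq:separation}, this shows that $\phi_i$ is $1$-Lipschitz on its domain. By McShane's extension theorem and truncation, it extends to a $1$-Lipschitz function from $\R^{1+m}$ to $[-1,1]$. Define
\[
f_i(\tau,u,q)=(0,0,\phi_i(\tau,u))\quad(i\le m'),\qquad f_m(\tau,u,q)=(\tfrac12,0,q),
\]
and $f_i=0$ for the remaining indices. These fields are $1$-Lipschitz and bounded by $1$ on $\cX$. Along any trajectory started at the origin, $u$ and $q$ remain zero.

\paragraph{The cubes.}
We always take $\theta_m\equiv\nu$, which leaves an $\ell_1$ budget of $1/2$ for the other coordinates. Then $F_\theta(0,u,0)=(\nu/2,u,q_1)$, with
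\begin{equation}\label{eq:output}
q_1=\int_0^1e^{\nu(1-t)}\sum_{i\le m'}\theta_i(t)\,\phi_i(\nu t/2,u)\,dt .
\end{equation}
The vector $z=(\nu/2,u,0)$ has norm at most $\lambda$. Let $\mathbf c\in[-1,1]^k$. Coordinates of $\theta$ that are not specified below are zero.

If $k<m$, then $k\le m'$. Take $x^l=(0,u_l^0,0)$ for $l\le k$, and $\theta_i\equiv\mathbf c_i/(2k)$ for $i\le k$. Then $\theta\in\Theta$, and \eqref{eq:output} at $x^l$ equals
\[
\frac{e^\nu-1}{32\nu\sqrt k}\,(O\mathbf c)_l .
\]
Since $\nu\ge1/2$, the prefactor is at least $\rho_k$ if $c_0$ is small enough.

If $k\ge m$, write $k=m'N$ and take $x^l=(0,u_l^N,0)$. Since $\nu t\le1$ on $[0,1/\lambda]$,
\[
I_j:=\int_0^1e^{\nu(1-t)}\chi_{N,j}(t)^2dt\ \ge\ I:=\frac{e^{\nu-1}}{3\lambda N}.
\]
Let $\alpha=\frac12\min\{1/m',\kappa/N\}$ and, for $i\le m'$,
\[
\theta_i=\alpha\sum_{j=1}^N\mathbf c_{(i,j)}\frac I{I_j}\chi_{N,j}.
\]
Then $\sum_{i\le m'}|\theta_i|\le1/2$, and each $\theta_i$ is Lipschitz with constant at most $2\alpha\lambda N\le\kappa\lambda$. So $\theta\in\Theta$. Since the tents do not overlap, \eqref{eq:output} at $x^l$ equals
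\[
\frac{\alpha I\sqrt k}{16N}(O\mathbf c)_l=\frac{e^{-3/2}}{96}\,\uL\,\min\{m'k^{-3/2},\ \kappa m'^3k^{-5/2}\}\,(O\mathbf c)_l .
\]
Since $m'\ge m/2$, the prefactor is again at least $\rho_k$. In both cases, every $v\in[-\rho_k,\rho_k]^k$ is thus realized.

For the last claim, (F4) provides at least $e^{k/8}$ vectors of $\{\pm\rho_k\}^k$ at pairwise distance at least $\rho_k\sqrt k$. As $O$ is orthogonal, the corresponding models are $\rho_k$-separated in empirical norm.

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\gamma=b/(2K_\ell)$, and let $[\,\cdot\,]$ denote clipping to $[-\gamma,\gamma]$, applied coordinatewise to vectors. The loss is $\ell(z,y)=K_\ell\,|[z_d]-[y_d]|$.

Let $k\le np$ be a power of two. With probability $1-p$, set $(x,y)=(0,0)$; the loss is then zero for all $\theta$. With probability $p$, draw $x$ uniformly from $x^1,\dots,x^k$ and set $y=\xi\gamma e_d$, with $\xi$ an independent uniform sign. The loss is then $K_\ell(\gamma-\xi[F_\theta(x)_d])$. Hence $\risk\equiv pb/2$, and the expected gap of an empirical minimizer is
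\[
\Gamma=\frac{K_\ell}n\,\E\sup_{\theta\in\Theta}\sum_{l=1}^kS_l\,[F_\theta(x^l)_d],\qquad S_l=\sum_{j:\,x_j=x^l}\xi_j .
\]
We have $\E S_l^2=np/k$ and $\E S_l^4\le np/k+3(np/k)^2\le4(np/k)^2$. By H\"older's inequality, $\E|S_l|\ge\frac12\sqrt{np/k}$.

Let $s_l$ be the sign of $S_l$, with ties broken by independent fair coins. Then $s$ is uniform on $\{\pm1\}^k$. Let $\zeta=O^\top s$, and let $\tilde\zeta$ be $\zeta$ clipped to $[-2,2]^k$. Since $(|t|-2)_+\le t^2/8$ and $\E\zeta_l^4\le3$, we have $\E\|\tilde\zeta-\zeta\|^2\le3k/64$.

Let $\gamma'=\min\{\gamma,\rho_k/2\}$ and apply Proposition~\ref{prop:cube} to $v=\gamma'\tilde\zeta$. Clipping is a contraction that fixes $\gamma's$, so $\|[Ov]-\gamma's\|\le\gamma'\|\tilde\zeta-\zeta\|$. By the Cauchy--Schwarz inequality,
\[
\E\langle S,[Ov]\rangle\ge\gamma'\Big(\E\|S\|_1-\sqrt{np}\,\sqrt{3k/64}\Big)\ge\frac{\gamma'}4\sqrt{npk}.
\]
Therefore
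\begin{equation}\label{eq:gap}
\Gamma\ge\frac b8\min\Big\{1,\frac{K_\ell\rho_k}b\Big\}\sqrt{\frac{pk}n}.
\end{equation}

It remains to choose $k$. For a small enough universal $c_1\le1/2$, the condition $k\le c_1\uD(\ua)$ implies $K_\ell\rho_k\ge b$. For $k<m$, this follows from $k\le c_1\ua^2$. For $k\ge m$, it follows from $k\le c_1(m\ua)^{2/3}$ and $k\le2c_1(m^3\kappa\ua)^{2/5}$; the latter holds because $c_1m\le k/2$.

If $c_1\uD(\ua)\ge1$, let $k$ be the largest power of two not exceeding $\min\{np,c_1\uD(\ua)\}$. Then \eqref{eq:gap} is the claim. Otherwise, take $k=1$. Then $K_\ell\rho_1/b=c_0\ua$, and $\min\{1,c_0\ua\}\ge c\,\uD(\ua)^{1/2}$ because $\uD(\ua)\le\min\{1/c_1,\ua^2\}$. Again \eqref{eq:gap} gives the claim.

\subsection{Proof of Theorem \ref{thm:regression}}

\paragraph{Upper bound.}
Set $q_\theta=\|F_\theta(x)-F_{\theta^\star}(x)\|^2$ and
\[
g_\theta=\|y-F_\theta(x)\|^2-\|y-F_{\theta^\star}(x)\|^2-\tfrac12q_\theta .
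\]
Since $\|y-F_\theta(x)\|\le\bar R$ for all $\theta$, we have $|g_\theta-g_{\theta'}|\le4\bar R\|F_\theta(x)-F_{\theta'}(x)\|$. Also $g_{\theta^\star}=0$.

Fix the sample and write $\Psi=\Psi(\Lambda/\eps)$. By Proposition~\ref{prop:entropy} and \eqref{eq:scaling}, for each $k\ge0$, the class $\cF_\Theta$ has a $2^{-k}\eps$-cover of log-cardinality at most $C4^{k/3}\Psi$. Join $F_{\theta^\star}$ to $F_\theta$ through the points of these covers nearest to $F_\theta$. The first link has length at most $\|F_\theta-F_{\theta^\star}\|_n+\eps$, and the link into level $k\ge1$ has length at most $3\cdot2^{-k}\eps$. Apply Hoeffding's inequality to all links, allowing a failure probability $2^{-k-1}e^{-u}$ at level $k$. With probability at least $1-e^{-u}$, for all $\theta$,
\begin{align*}
\sum_j\xi_jg_\theta(x_j,y_j)&\le C\bar R\sqrt n\,\big(\|F_\theta-F_{\theta^\star}\|_n+\eps\big)\sqrt{1+\Psi+u}\\
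&\le\frac n4P_nq_\theta+n\eps^2+C\bar R^2(1+\Psi+u).
\end{align*}
So Lemma~\ref{lem:offset} applies with $h_\theta=q_\theta/4$. Now $Pg_\theta=\frac12Pq_\theta$ for all $\theta$, while $P_ng_{\widehat\theta_n}\le-\frac12P_nq_{\widehat\theta_n}$ by the definition of $\widehat\theta_n$. Thus $(P-P_n)g_{\widehat\theta_n}\ge\frac12(P+P_n)q_{\widehat\theta_n}$, and the lemma yields \eqref{eq:ls}.

Choose $\eps^2=r_n(\Lambda,\bar R)$. If $K_\Theta=\infty$, then $\bar R^2(m\Lambda/\eps)^{2/3}/n=\eps^2$. If $0<K_\Theta<\infty$, then $\bar R^2(m^3\kappa\Lambda/\eps)^{2/5}/n=\eps^2$. After integrating the tail bound \eqref{eq:ls}, the remaining terms are $O(\log(n)/n)$, hence at most $\eps^2$ for large $n$.

\paragraph{Lower bound.}
Let $R=R_\cY/2$. Let $k$ be the largest power of two such that $\rho:=R\sqrt{k/(16n)}$ is at most $\rho_k$. For large $n$, up to universal factors, $k$ equals $m(\kappa\uL/R)^{1/3}n^{1/6}$ if $0<K_\Theta<\infty$, and $(m\uL/R)^{1/2}n^{1/4}$ if $K_\Theta=\infty$. Hence, for large $n$,
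\[
k\le2\sqrt n\qquad\text{and}\qquad\rho^2\ge c\,r_n(\uL,R_\cY).
\]
For $v\in\{\pm\rho\}^k$, draw $x$ uniformly from $x^1,\dots,x^k$. Given $x=x^l$, set $y=z^l+Ye_d$, where $Y\in\{\pm R\}$ has mean $(Ov)_l$. This is possible since $|(Ov)_l|\le\rho\sqrt k\le R/2$. We have $\|y\|\le R_\cY$, and the regression function belongs to $\cF_\Theta$ by Proposition~\ref{prop:cube}.

Two laws on $\{\pm R\}$ with means $\mu$ and $\mu'$ have Kullback--Leibler divergence at most $(\mu-\mu')^2/(R^2-\mu'^2)$, which is their $\chi^2$ divergence. Flipping one coordinate of $v$ changes each conditional mean by $2\rho/\sqrt k$. The divergence between the corresponding laws of the sample is therefore at most
\[
n\,\frac{4\rho^2/k}{3R^2/4}=\frac13 .
\]
By Pinsker's inequality, their total variation distance is less than $1/2$.

Given an estimator $\widehat F$, let $\widehat v=O^\top(\widehat F(x^l)_d)_{l\le k}$. Then $\|\widehat F-F_{\theta^\star}\|_{L^2}^2\ge\|\widehat v-v\|^2/k$. This is at least $\rho^2/k$ times the Hamming distance between the signs of $\widehat v$ and $v$. By (F6), its expectation is at least $\rho^2/4$ for some $v$.

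\subsection{Proof of Theorem \ref{thm:resnet}}

Identify the weights with the step function $\theta$ equal to $W_k\in\R^{d^2}$ on $[(k-1)/L,k/L)$. The solution of \eqref{eq:pi} with $\pi(s)=\lfloor Ls\rfloor/L$, evaluated at time $k/L$, is the $k$-th layer of \eqref{eq:resnet}. The proof of Proposition~\ref{prop:width} covers this equation and uses no regularity of $\theta$. So that proposition holds for the network. The first bound of Proposition~\ref{prop:partition} uses no regularity either.

For the second bound, assume $K_\cW<\infty$ and set $W_{L+1}=W_L$. Let $\tilde\theta$ be the continuous piecewise affine function that takes the values
\[
W_k,\qquad\tfrac12(3W_k-W_{k+1}),\qquad W_{k+1}
\]
at the left end, the midpoint and the right end of $[(k-1)/L,k/L]$. Its coordinates are $3K_\cW$-Lipschitz, it satisfies $\|\tilde\theta(t)\|_1\le2R_\cW$, and its mean over this interval is $W_k$. Hence the primitives of $\theta$ and $\tilde\theta$ agree at the points $k/L$.

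For two step functions $\theta$ and $\theta'$, the primitive of $\theta-\theta'$ is affine between these points, so its norm is maximal at one of them. Thus $\|\theta-\theta'\|_*\le\|\tilde\theta-\tilde\theta'\|_*$. Proposition~\ref{prop:partition}, applied with $2R_\cW$, $3K_\cW$ and $\eta/2$, therefore induces a partition of $\cW$ that satisfies the same bound up to a universal constant.

The proofs of Proposition~\ref{prop:entropy}, Theorem~\ref{thm:main} and the upper bounds of Theorem~\ref{thm:regression} use the model only through Propositions~\ref{prop:width} and~\ref{prop:partition}. They apply unchanged.

\end{document}
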